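# The fluid bound for stream processing networks with finite buffers is PSPACE-hard to improve

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Tang, Xia and Zhang allocate CPU in a stream processing network by solving a linear program in which data is a fluid. We ask how well the achievable throughput can be determined when data items are indivisible and buffers are finite. In our model a full buffer blocks an upstream processing unit, whereas a periodic source that finds its buffer full loses its item. For a deadlock-free network with $N$ units and one output per connected component, the optimal throughput lies between $1/N$ times the fluid value and the fluid value itself. We prove that essentially nothing sharper can be computed efficiently. For every fixed $\delta>0$, it is PSPACE-hard to distinguish networks in which a static allocation earns a fraction $1-\delta$ of the fluid value from networks in which no control policy earns more than a fraction $N^{\delta-1}$. This holds for deadlock-free networks with a single output, a series-parallel graph of units and polynomially bounded numbers. Initial buffer contents and source phases are part of the input. With several outputs, finding a static allocation within a factor $N^{1/3-\delta}$ of the best one is NP-hard.

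**Keywords** Stream processing · Resource allocation · Finite buffers · Hardness of approximation

## 1 Introduction

A stream processing application is a network of operators that filter, aggregate and join data as it arrives. The operators share a pool of processors. Whoever runs the system needs to know how to divide that pool, and what output rate to expect.

Liu et al. (2009) studied this problem in a model with three features. An operator consumes several streams simultaneously, it shrinks or expands the volume of data, and the input streams have limited rates. They treated data as a fluid and obtained a linear program. They solved it in linear time for networks with one output, and showed that series-parallel subnetworks can be replaced by single nodes. In a running system, however, operators consume whole batches and buffers are finite. A full buffer inside the network stops the operator that feeds it. A sensor or a market feed cannot be stopped, so a full buffer at a source causes loss. In this paper we determine how accurately the optimal throughput of such a system can be computed.

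Without lossy sources, networks of this kind are known as computation graphs, synchronous dataflow graphs or weighted event graphs (Karp and Miller 1966; Lee and Messerschmitt 1987). Marchetti and Munier-Kordon (2009) describe the complexity of their liveness and of their maximum throughput as open. Best et al. (2026) have recently addressed liveness for a single ring. Hardness that comes from deadlock says nothing about networks known to be deadlock-free. For those, a classical argument bounds the throughput from below (see Campos et al. 1992). In our model it shows that the fluid value is correct to within a factor $N$, the number of processing units (Theorem 1).

Our main result, Theorem 2, is that the exponent of $N$ in this estimate cannot be improved in polynomial time unless P = PSPACE. It is PSPACE-hard to tell whether the fluid value is almost exact or too large by a factor $N^{1-\delta}$. The hard networks are deadlock-free by construction, have one output, and contain only polynomially bounded numbers. They use prescribed source phases and initial buffer contents. The gap holds between the simplest policy, equal static shares, and arbitrary policies with full information. For several outputs we also show that it is NP-hard to find a good static allocation, even without computing its value (Theorem 3). We know of no earlier polynomial-factor inapproximability result for deadlock-free networks of this type. The proof needs the lossy sources, so it does not cover plain synchronous dataflow.

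The idea is that such a network has two counters, the serial number of an item and the time. Shrink and expansion factors can test the first, and periodic sources can test the second. Long delays arise exactly when the outcomes of these tests can be kept aligned. We store the messages of an interactive proof in the offset between the two counters. The coarse digits of this offset cannot change quickly, which commits the prover to each message before later coins are seen.

Several ingredients are borrowed. Deriving PSPACE-hardness of approximation from games against a random player follows Condon et al. (1997). Chen et al. (2019) connected interactive proofs with sequence alignment. Evaluating formulas by order-preserving maps is an idea of Barrington et al. (1998), and Lemma 2 is a standard use of Chinese remaindering (Beame et al. 1986).

Section 2 gives the model, and Sect. 3 proves the factor $N$ estimate. Section 4 constructs two kinds of pipelines. Section 5 combines them to prove the main theorem. Section 6 treats several outputs, and Sect. 7 concludes. The encoding of interactive proofs is in Appendix A.

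## 2 Model

As in Liu et al. (2009), the network is a directed acyclic graph whose nodes are sources, processing units and sinks. Let $\mathcal P$ be the set of units and $N=|\mathcal P|$. Each source feeds one unit, and each unit has an input. We call a connected component an *application*. We assume that each application has one sink, which is fed by one unit and is reachable from all its units. An item delivered to sink $k$ has value $w_k>0$.

Units work in *firings*, one at a time. A firing of unit $j$ needs $\kappa_j>0$ units of CPU work. It removes $\alpha_e$ items from each incoming edge $e$ when it starts, and adds $\beta_e$ items to each outgoing edge $e$ when it ends. Here $\alpha_e$ and $\beta_e$ are positive integers. An edge into a unit has a buffer of finite capacity $b_e\ge\alpha_e$, which initially holds $\mu_e\le b_e$ items. Sinks accept everything.

Source $i$ emits one item at every positive time in an arithmetic progression $\Lambda_i$ of period $1/\lambda_i$. The item is lost if the buffer is full. Edges between two units are called *internal*, and lose nothing. An idle unit is *ready* if each incoming edge holds at least $\alpha_e$ items and each outgoing internal edge has room for $\beta_e$ more. At any one instant, arrivals and completions precede starts.

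The conditions on internal edges are precedence constraints between firings. The $n$th firing of $j$ requires

$$
\begin{aligned}
\mu_e+\beta_e\cdot(\text{firings ended by } i)&\ge \alpha_e n, && e=(i,j),\\
\mu_e+\beta_e n-\alpha_e\cdot(\text{firings started by } k)&\le b_e, && e=(j,k).
\end{aligned}
\tag{1}
$$

In particular, no firing can disable another unit. The network is *deadlock-free* if, with the sources ignored, there is a sequence of firings that respects (1) and in which every unit fires infinitely often.

The total CPU capacity is $R$. Under a *static allocation* $\mathbf x$, with $\sum_j x_j\le R$, unit $j$ starts whenever it is ready and takes time $\kappa_j/x_j$. A general *policy* may delay starts and may divide the CPU over time in any way. The *return* of a policy is the lower limit, as $t\to\infty$, of the value delivered by time $t$ divided by $t$. Let $V^{s}$ and $V^*$ be the suprema of the return over static allocations and over all policies.

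We write $[E]$ for the indicator of a statement $E$. For a progression $\Lambda$, we write $\nu_\Lambda(t)$ for its least element strictly larger than $t$.

## 3 Static problem and the fluid bound

In this notation the linear program of Liu et al. is

$$
\begin{aligned}
\text{(LP)}\quad \max\quad & \sum_{e=(j,k),\ k\text{ a sink}} w_k\beta_e x_j/\kappa_j\\
\text{s.t.}\quad & \sum_{j\in\mathcal P} x_j\le R,\qquad \mathbf x\ge 0,\\
& \alpha_e x_j/\kappa_j\le\lambda_i, && e=(i,j),\ i\text{ a source},\\
& \alpha_e x_j/\kappa_j\le\beta_e x_i/\kappa_i, && e=(i,j)\text{ internal}.
\end{aligned}
$$

Denote its value by $V^{LP}$.

Consider one application of a deadlock-free network, and let $n_j$ count the firings of $j$. On every internal edge, $\beta_en_i-\alpha_en_j$ stays bounded. Since the counts can tend to infinity, there are numbers $\rho_j>0$ with $\beta_e\rho_i=\alpha_e\rho_j$ on all internal edges. We normalize them so that the unit feeding the sink has $\rho=1$. If $n$ is the count of that unit, then $n_j=\rho_jn+O(1)$ in every execution.

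Suppose a feasible solution of (LP) gives this last unit the firing rate $\theta$. Following a path to the sink shows that $x_j/\kappa_j\ge\rho_j\theta$. Hence (LP) has an optimal solution $\mathbf x^{LP}$ with $x_j/\kappa_j=\rho_j\theta$, where $\theta$ depends only on the application. For one output, this is the solution given by Algorithm 1 and Theorem 1 of Liu et al.

**Theorem 1** *In a deadlock-free network, $\mathbf x^{LP}$ has return at least $V^{LP}/N$, and*

$$V^{LP}/N\le V^s\le V^*\le V^{LP}.$$

*Proof* Under any policy, the vector $(\kappa_jn_j(t)/t)_j$ satisfies the constraints of (LP) up to $O(1/t)$. Its limit points are feasible, so $V^*\le V^{LP}$.

Now use $\mathbf x^{LP}$, and take an application with $\theta>0$. A firing of $j$ lasts $1/(\rho_j\theta)$, which is at least $\alpha_e/\lambda_i$ for every source edge $e=(i,j)$. So at least $\alpha_e$ items are emitted on $e$ during the firing. Either all of them are accepted or the buffer fills. In both cases it holds at least $\alpha_e$ items when the firing ends. After some finite time, therefore, no idle unit is waiting for a source.

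From then on some unit of the application is always busy. Indeed, if all were idle, the first unexecuted firing of this application in a deadlock-free sequence would be ready. Thus

$$t\le \sum_j \frac{\rho_jn(t)+O(1)}{\rho_j\theta}+O(1)\le \frac{N\,n(t)}{\theta}+O(1).$$

The last unit fires at rate at least $\theta/N$. Summing over the applications proves the claim. □

We shall compare policies with the *instantaneous execution*, in which firings take no time. At time 0 and at each emission time, ready units fire until none is ready. Call a source edge *simple* if $\alpha_e=b_e=1$ and $\mu_e=0$.

**Lemma 1** *Suppose that the network is deadlock-free and all source edges are simple.*

(i) *Under any policy, no firing starts earlier than in the instantaneous execution.*

(ii) *Suppose that the instantaneous execution has at most $\Phi$ firings at any instant, and that distinct instants among time 0 and the emission times are at least $\gamma$ apart. Then a static allocation under which every firing lasts less than $\gamma/\Phi$ has the same return as the instantaneous execution.*

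*Proof* A simple source edge is empty just after a start. It therefore imposes exactly the following constraint: if one firing starts at time $t$, the next cannot start before $\nu_\Lambda(t)$. For the first firing take $t=0$. This constraint and those in (1) are nondecreasing in the times of earlier events. In the instantaneous execution, each firing occurs at the largest of its lower bounds. Part (i) follows by induction along a deadlock-free sequence.

For (ii), suppose that the two executions are in the same idle state just before one of the listed instants. No firing disables another, so the set of firings possible without further emissions does not depend on their order. It has at most $\Phi$ members, and some unit is busy until all are done. The two executions therefore agree again before the next instant. □

## 4 Aggregation of pipelines

In the fluid model a pipeline aggregates to one node with a constant gain. We show that with indivisible items the aggregate can evaluate a Boolean formula. Throughout this section we consider the instantaneous execution, with unlimited internal buffers. Finite capacities that never block are supplied in Sect. 5.

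### 4.1 Residue formulas

A *residue formula* is built with $\wedge$ and $\vee$ from atoms of the form $v\equiv a\pmod p$. It defines a set of integers $v$, and its *size* is its number of atoms. A negated atom is a disjunction of atoms, so negation multiplies the size by at most the largest modulus.

**Lemma 2** *Let $Q$ be a product of distinct primes, each at most $\bar p$, and let $0\le\theta\le Q$. The test $(v\bmod Q)\ge\theta$ has a residue formula with moduli at most $\bar p$ that can be constructed in time polynomial in $\bar p$.*

*Proof* By the Chinese remainder theorem, $v\equiv\sum_{p\mid Q}y_p\pmod Q$, where $y_p\in[0,Q)$ depends only on $v\bmod p$. Each of the $O(\bar p\log\bar p)$ binary digits of $y_p$ is a disjunction of atoms. The test holds if and only if the sum lies in one of the intervals $[jQ+\theta,(j+1)Q)$ with $0\le j<\bar p$. Iterated addition and comparison have explicit bounded fan-in circuits of depth $O(\log\bar p)$. Unfold the circuit into a formula and push the negations to the atoms. □

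A *bump* at level $l$, with condition $v\equiv a\pmod p$, acts on an integer register $d$. It adds one to $d$ if $d=l$ and the condition holds. With $p=1$ the bump is unconditional.

**Lemma 3** *Let $S\subseteq\mathbb Z$ have a residue formula of size $s$. One can construct an integer $D<s$ and a list of $\ell\le s^2$ bumps, at levels in $[0,D]$, that takes $d=0$ to $d=D+[v\in S]$ for every $v$.*

*Proof* For an atom, use one bump at level 0 and put $D=0$. Suppose that two subformulas have lists with parameters $D_1$ and $D_2$. Run the first list, so that $d=D_1+1$ if the first subformula is true and $d=D_1$ otherwise.

For a disjunction put $D=D_1+D_2$. Apply unconditional bumps at levels $D_1+1,\dots,D$, in this order, and then the second list with its levels raised by $D_1$. The true state ends at $D+1$. The false state ends at $D$ or $D+1$ according to the second subformula.

For a conjunction put $D=D_1+D_2+1$. Apply the second list raised by $D_1+1$, and then unconditional bumps at levels $D_1,\dots,D-1$. The true state ends at $D$ or $D+1$ according to the second subformula. The false state ends at $D$.

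In both cases $D<s_1+s_2$, and the length is at most $s_1^2+s_2^2+s_2\le(s_1+s_2)^2$. □

In the next two lemmas, $K\ge1$ and $W\ge4Ks^2$ are integers. Each pipeline is attached below a given unit. Relative to that unit, all its units have $1\le\rho_j\le W$, and its last unit has $\rho=1$.

### 4.2 Pipelines that read serial numbers

For $A\subseteq\mathbb Z$, let $f_A$ be the $K$-fold iterate of $u\mapsto u+[u\notin A]$. This function is nondecreasing and satisfies $f_A(u)\ge u$, with equality if $u\in A$. Moreover, either $f_A(u)\in A$ or $f_A(u)=u+K$.

**Lemma 4** *Suppose the complement of $A$ has a residue formula of size at most $s$. There is a pipeline of $O(Ks^2)$ units, without sources, with the following property. If the unit feeding it fires at times $H(1)\le H(2)\le\cdots$, then its last unit fires for the $n$th time at*

$$\max\{H(u):u\ge1,\ f_A(u)\le n\},$$

*where the empty maximum is 0.*

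*Proof* An edge with parameters $(\beta,\alpha,\mu)$ turns a firing count $z$ into $\lfloor(\beta z+\mu)/\alpha\rfloor$. For $q\ge2$ and $0\le a<q$, consider the two consecutive edges

$$(q-1,\ q,\ a),\qquad (q,\ q-1,\ q-1-a).$$

The first division leaves the remainder $r=(a-z)\bmod q$. The second numerator is then $(q-1)(z+1)-r$. Hence the pair computes

$$z\mapsto z+[z\equiv a \ (\mathrm{mod}\ q)]. \tag{2}$$

Apply Lemma 3 to $S=\{v:v+1\notin A\}$. Begin with the edge $(W,1,0)$, and regard the count as $z=Wv+d$, where $d=0$ initially. We shall always have $0\le d\le D+1<W$. A bump at level $l$ with condition $v\equiv a\pmod p$ is therefore the map (2) with modulus $Wp$ and residue $Wa+l$. After all the bumps, the edge $(1,W,W-D-1)$ produces the count $v+[v+1\notin A]$.

Put $K$ copies of this block in series. They turn the count $u-1$ into $f_A(u)-1$. So the $n$th firing of the last unit needs the $u$th input firing exactly when $f_A(u)\le n$. □

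### 4.3 Pipelines that read the time

A *timer* for a progression $\Lambda$ of period at most 1 consists of two units. The first is fed by an empty edge with $(\beta,\alpha)=(2,1)$ and by a simple source edge emitting on $\Lambda$. It feeds the second by an empty edge with $(\beta,\alpha)=(1,2)$.

We call the $n$th firing of the unit that feeds a timer the arrival of *job* $n$, at time $\mathrm{in}(n)$. We call the $n$th firing of the timer's second unit the departure of job $n$, at time $\mathrm{out}(n)$. Put $\mathrm{out}(0)=0$. The first unit fires twice for job $n$: once at $\max\{\mathrm{in}(n),\nu_\Lambda(\mathrm{out}(n-1))\}$, and again at the next emission. Therefore

$$\mathrm{out}(n)=\max\{\nu_\Lambda(\mathrm{in}(n)),\ \nu_\Lambda(\nu_\Lambda(\mathrm{out}(n-1)))\}. \tag{3}$$

The second term is at most $\mathrm{out}(n-1)+2$.

For $B\subseteq\mathbb Z$, let $g_B$ be the $K$-fold iterate of $t\mapsto t+[t\in B]$. It is nondecreasing.

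**Lemma 5** *Suppose $B$ has a residue formula of size at most $s$. There is a series of $O(Ks^2)$ timers with the following properties. If the arrival times $\mathrm{in}(n)$ at the series are nonnegative integers, then so are the departure times $\mathrm{out}(n)$ from the series, and for every $n\ge1$:*

(i) *$\mathrm{out}(n)\ge g_B(\mathrm{in}(n))+1$.*

(ii) *Either $\mathrm{out}(n)\le2n+2K+1$, or there is an $r$ with $0\le r<n$ such that the interval $[\mathrm{in}(n-r),\mathrm{out}(n))$ has length at most $K+1+4r$ and contains at most $4r+1$ integers outside $B$.*

*Proof* We first ignore the second term in (3), so that a timer acts as the map $\nu_\Lambda$. Let the time be $z/W$ with $z$ an integer. For $q\ge2$, apply timers for

$$\Lambda=\Big\{\frac{qk-a-1/2}{(q-1)W}:k\in\mathbb Z\Big\}\qquad\text{and then}\qquad \frac1W\mathbb Z.$$

The first timer increases $z$ by $(y-1/2)/(q-1)$, where $y\in\{1,\dots,q\}$ and $y\equiv z-a\pmod q$. This amount lies in $(0,1)$ if $y<q$, and in $(1,2)$ if $y=q$. The pair thus computes

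$$z\mapsto z+1+[z\equiv a\ (\mathrm{mod}\ q)]. \tag{4}$$

Its two periods sum to at most $3/W$.

Take the list of Lemma 3 for $B$, and put $o_k=k(\ell+D+1)$. Note that $o_K<W$. We build $K$ *gates*. Gate $k$ receives $z=Wt+o_{k-1}$ with $t$ an integer. Suppose the $i$th bump has level $l$ and condition $t\equiv a\pmod p$. The gate implements it by (4), with modulus $Wp$ and residue $Wa+o_{k-1}+(i-1)+l$. After all $\ell$ bumps,

$$z=Wt+o_k-1+[t\in B].$$

The gate ends with a timer for $o_k/W+\mathbb Z$. Since $\nu$ takes the next element strictly later, its output time is $t+[t\in B]+o_k/W$. The periods within a gate sum to at most $3\ell/W+1\le2$.

After gate $K$ we place one timer for $\mathbb Z$. The composed map sends an integer $t$ to $g_B(t)+1$. The second term in (3) can only make times later, which proves (i).

For (ii), trace the maximum in (3) backwards from $\mathrm{out}(n)$. Each step goes either to the same job at the preceding timer, or to the preceding job at the same timer. Call the latter a *queueing step*. It accounts for at most 2 units of time. If the trace reaches job 0, then $\mathrm{out}(n)$ is at most $2n$ plus the sum of all periods, which gives the first alternative.

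Otherwise the trace reaches $\mathrm{in}(n-r)$, where $r$ is its number of queueing steps. Read forwards, it leaves gate $k$ at a time $t_k+o_k/W$ with $t_k$ an integer, and $t_0=\mathrm{in}(n-r)$. If gate $k$ contains no queueing step, then $t_k=t_{k-1}+[t_{k-1}\in B]$. If it contains $r_k\ge1$ of them, then

$$0\le t_k-t_{k-1}\le2+2r_k\le4r_k.$$

If the last timer contains $r'$ queueing steps, then $\mathrm{out}(n)\le t_K+1+2r'$. Gates without queueing steps advance by at most one each, and pass only over integers of $B$. All the rest of the series advances by at most $4r+1$. □

## 5 The single output case

### 5.1 An alignment problem

Given sets $A_\sigma,Y_\sigma\subseteq\mathbb Z$, say that $u$ *matches* $v$ if $u\in A_\sigma$ and $v\in Y_\sigma$ for some $\sigma$. In the network, $u$ will be a serial number and $v$ will index a time interval of length $L$. Accordingly put

$$B_\sigma=\{t\in\mathbb Z:\lfloor t/L\rfloor\in Y_\sigma\}.$$

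Given an integer $c$, a *frame* is a set $\{jc,\dots,jc+c-1\}$. It is *fully matched* by a function $\pi$ if $\pi(v)$ matches $v$ for all $v$ in the frame. Below, $O(1)$ terms may depend on the instance, but not on the running index.

**Lemma 6** *Fix $\delta\in(0,1)$ and a language $\mathcal L$ in PSPACE. From an input word one can compute in polynomial time two polynomially bounded positive integers $h$ and $c$ with the following property. For any $L_0\ge4$ one can construct, in time polynomial in the word length and $L_0$, an integer $L$ and sets $A_\sigma,Y_\sigma$ for $0\le\sigma\le8h$, such that for some $s=(hc\log L_0)^{O(1)}$:*

(i) *$L_0\le L\le sL_0$. The sets $B_\sigma$ and the complements of the $A_\sigma$ are given by residue formulas whose sizes and moduli are at most $s$.*

(ii) *If the word is in $\mathcal L$, there is a strictly increasing $\pi:\{0,1,\dots\}\to\{1,2,\dots\}$ with $\pi(v)\le(h+1)v+O(1)$ such that $\pi(v)$ matches $v$ for every $v$.*

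(iii) *If the word is not in $\mathcal L$, there is a positive multiple $U$ of $c$ such that the following holds for every positive multiple $M$ of $U$. Any nondecreasing $\pi:\{0,\dots,M-1\}\to\{0,\dots,2LM\}$ fully matches at most a fraction $\delta$ of the frames in its domain.*

*Proof* The proof is given in Appendix A. The exponent in the bound on $s$ depends only on $\delta$. □

### 5.2 The network

Take the data of Lemma 6, and put $K=L-1$, $W=4Ks^2$ and $C=4c$.

**Construction 1**

1. An entry unit $E$ has a simple source edge emitting on $C\mathbb Z$. It feeds a fork unit $F$ by an edge of capacity $L$.
2. The unit $F$ feeds a join unit $J$ by an edge of capacity 1. The unit $J$ feeds the sink, which has weight 1.
3. For each $\sigma$ there is a further *branch* from $F$ to $J$. It consists of the pipeline of Lemma 4 for $A_\sigma$, then the timers of Lemma 5 for $B_\sigma$, and then an edge to $J$.
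4. Edges not specified by Lemmas 4 and 5 have $\alpha=\beta=1$ and start empty. All $\kappa_j$ equal 1.

The graph induced by the units is series-parallel, and

$$L\le N=O(hLs^2). \tag{5}$$

It remains to fix the capacities in the branches and the budget $R$. Divide the content of each edge $e=(i,j)$ on a branch by $\beta_e\rho_i=\alpha_e\rho_j$, and sum along the branch. The firing counts telescope, so the sum equals its initial value plus $n_F-n_J$, and $n_F-n_J\le1$. Since $1\le\rho_i\le W$, edge $e$ never holds more than $\beta_eW(1+\sum_{e'}\mu_{e'})$ items. We give it this capacity plus $\alpha_e+\beta_e$. It then never blocks in the instantaneous execution, and Lemmas 4 and 5 apply.

The network is deadlock-free. With the sources ignored, repeat the following: fire $E$, fire $F$, run each branch as far as possible, and fire $J$. The last step is always possible, because a branch delivers at least as many items as $F$ has fired times.

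The unit $E$ fires at most once at any instant. Across an edge $e=(i,j)$, the increments of $n_i/\rho_i$ and $n_j/\rho_j$ differ by at most $b_e$. So Lemma 1 applies with $\Phi=NW(1+\sum_eb_e)$. All emission times are rationals with polynomially bounded denominators, so we may take $1/\gamma$ to be a polynomially bounded integer. Put $R=2N\Phi/\gamma$. By Lemma 1, equal static shares have the return of the instantaneous execution, and no policy does better.

All numbers in the network, including the numerators and denominators of periods and phases, are polynomially bounded in $h$, $c$ and $L$. In (LP), the source of $E$ limits the output rate to $1/C$. Each timer permits a rate of at least $1/2$, and the CPU permits a rate of at least 1. Hence

$$V^{LP}=1/C. \tag{6}$$

Let $I(m)$ and $H(m)$ be the times of the $m$th firings of $E$ and $F$ in the instantaneous execution, both taken as 0 for $m\le0$. Let $\mathrm{in}_\sigma$ and $\mathrm{out}_\sigma$ refer to the series of timers in branch $\sigma$. Then, for $m,n\ge1$,

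$$
\begin{aligned}
I(m)&=\max\{\nu_{C\mathbb Z}(I(m-1)),\ H(m-L)\},\\
H(m)&=\max\{I(m),\ \max_\sigma \mathrm{out}_\sigma(m-1)\},\\
\mathrm{in}_\sigma(n)&=\max\{H(u):u\ge1,\ f_{A_\sigma}(u)\le n\}.
\end{aligned}
\tag{7}
$$

The second line holds because the $m$th firing of $F$ waits for the $(m-1)$st firing of $J$. A further term $H(m-1)$ is redundant there, since $I$ and $\mathrm{out}_\sigma$ are nondecreasing. All these times are integers. The $m$th output is delivered between times $H(m)$ and $H(m+1)$.

### 5.3 The two cases

**Lemma 7** *If the word is in $\mathcal L$, every policy has return at most $(h+1)/L$.*

*Proof* Take $\pi$ from Lemma 6(ii). We show by induction that $H(\pi(v))\ge Lv$. This is clear for $v=0$. Let $u=\pi(v)$, and choose $\sigma$ with $u\in A_\sigma$ and $v\in Y_\sigma$. Then $f_{A_\sigma}(u)=u$, so $\mathrm{in}_\sigma(u)\ge H(u)\ge Lv$. The integers $Lv,\dots,Lv+K-1$ all lie in $B_\sigma$. By (7) and Lemma 5(i),

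$$H(\pi(v+1))\ge H(u+1)\ge g_{B_\sigma}(Lv)+1=L(v+1).$$

Thus at most $(h+1)v+O(1)$ items are delivered before time $Lv$. Lemma 1(i) extends this bound to every policy. □

**Lemma 8** *If the word is not in $\mathcal L$, equal static shares have return at least $(1-\delta)/C$.*

*Proof* It suffices to show that $(1-\delta)H(m_0)\le Cm_0+O(1)$ as $m_0\to\infty$. We trace the maxima in (7) backwards from $H(m_0)$.

From $I(m)$ with $m\ge1$ there are two moves. If the first term attains the maximum, a *source step* goes to $I(m-1)$ and covers at most $C$ units of time. Otherwise $m>L$, and a *blocking step* goes to $H(m-L)$ and covers no time. The trace stops at $I(0)$.

From $H(m)$, we go to $I(m)$ if the two are equal. Otherwise $H(m)=\mathrm{out}_\sigma(m-1)$ for some $\sigma$, and we apply Lemma 5(ii) with $n=m-1$. If its first alternative holds, or if $\mathrm{in}_\sigma(n-r)=0$, then $H(m)\le4m+2K+1$ and we stop. In the remaining case $\mathrm{in}_\sigma(n-r)=H(u)$ for some $u\ge1$ with

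$$u\le u':=f_{A_\sigma}(u)\le m-1-r.$$

We go to $H(u)$. We call this step a *lap*, and give the *label* $u'$ to every integer $t\in[H(u),H(m))$.

Call such a $t$ *unmatched* if $u'$ does not match $\lfloor t/L\rfloor$. We claim that the lap contains at most $4(m-u)$ unmatched integers. If $u'\in A_\sigma$, every unmatched integer lies outside $B_\sigma$, so there are at most $4r+1\le4(m-u)$. If $u'\notin A_\sigma$, then $u'=u+K$, and the whole lap has length at most $K+1+4r\le4(m-u)$. This proves the claim.

Let $m_1$, $m_2$ and $m_3$ be the total decrease of the index in source steps, blocking steps and laps. Let $m_4$ be the index at which the trace stops. Then $m_0=m_1+m_2+m_3+m_4$. The labels are nondecreasing in time, because different laps use disjoint index intervals $[u,m)$. Extend them to a nondecreasing integer labelling $\xi(t)\in[0,m_0]$ of all integers in $[0,H(m_0))$.

Let $M$ be the largest multiple of $U$ with $LM\le H(m_0)$. For $v<M$, choose $t\in[Lv,Lv+L)$ such that $\xi(t)$ matches $v$ if this is possible, and choose $t=Lv$ otherwise. Put $\pi(v)=\xi(t)$. This function is nondecreasing. For large $m_0$ we have $m_0\le H(m_0)\le2LM$, so Lemma 6(iii) applies to $\pi$.

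Each frame corresponds to $cL$ consecutive integer times. We count the integers in $[0,LM)$ in four groups.

- Integers outside the laps number at most $Cm_1+4m_4+O(1)$.
- The laps form at most $1+m_2/L$ maximal time intervals, since a blocking step separates any two of these. Hence at most $2cm_2+O(1)$ integers lie in a lap but in a frame not entirely covered by laps.
- A frame that is covered by laps and is not fully matched contains at least $L$ unmatched integers. By the claim there are at most $4m_3/L$ such frames. They account for at most $4cm_3$ integers.
- Fully matched frames account for at most $\delta LM$ integers.

Since $C=4c$, adding these bounds gives $(1-\delta)LM\le Cm_0+O(1)$. Finally, $H(m_0)\le LM+O(1)$. □

**Theorem 2** *Fix $\delta\in(0,1)$. It is PSPACE-hard to distinguish between the following two cases:*

(i) *equal static shares have return at least $(1-\delta)V^{LP}$;*

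(ii) *every policy has return at most $V^{LP}/N^{1-\delta}$.*

*This holds for deadlock-free networks with a single output whose units induce a series-parallel graph, with all numbers, including source phases and initial buffer contents, given in unary.*

*Proof* Apply Construction 1 to a PSPACE-complete language $\mathcal L$. If the word is not in $\mathcal L$, then (6) and Lemma 8 give case (i). If it is in $\mathcal L$, then (6) and Lemma 7 give case (ii), provided that

$$4c(h+1)N^{1-\delta}\le L.$$

By (5), the left side is at most $L^{1-\delta}(hc\log L_0)^{O(1)}$. The inequality therefore holds when $L_0$ is a sufficiently large polynomial in $hc$, depending on $\delta$. With this choice the construction takes polynomial time. □

**Corollary 1** *Fix $\varepsilon\in(0,1)$ and let $V$ denote either $V^s$ or $V^*$. For deadlock-free networks with one output, a number in $[V/N,V]$ can be computed in polynomial time. A number in $[V/N^{1-\varepsilon},V]$ cannot, unless P = PSPACE.*

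*Proof* By Theorem 1, $V^{LP}/N$ is a number of the first kind. A number of the second kind separates the cases of Theorem 2 for $\delta=\varepsilon/2$ and large $N$. □

## 6 Multiple output streams

In Construction 1 the best allocation is known, and only its value is hard to estimate. When several applications compete for the CPU, the allocation itself becomes hard to find. The proof prunes a list of candidate prefixes, in the manner of Ogiwara and Watanabe (1991).

**Theorem 3** *Fix $\varepsilon\in(0,1/3)$. Unless P = NP, no polynomial-time algorithm finds, for every deadlock-free network with several applications, a static allocation with return at least $V^s/N^{1/3-\varepsilon}$.*

*Proof* Suppose that such an algorithm exists. Let $\chi$ be a Boolean formula, and let $k$ distinct binary strings of equal length be given. Call a string *correct* if it is a prefix of the lexicographically first satisfying assignment of $\chi$. At most one of the strings is correct. We show how to name an incorrect one when $k$ is a sufficiently large polynomial in the size of $\chi$.

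Incorrectness is a PSPACE property of the pair consisting of $\chi$ and the string. For each string, apply Construction 1 to this property with $\delta=1/2$. By padding the formulas in Appendix A, we may assume that $h$ and $c$ are the same for all strings. Take $L_0=k^2C(h+1)$. By Lemma 7, the application of an incorrect string has return at most $1/(k^2C)$ under every policy.

In each application, scale down the $\kappa_j$ so that a total share of 1 gives the firing times used in Lemma 8. Then insert a unit $O$ between $J$ and the sink. It has $\kappa_O=C$, moves one item per firing, and has an empty input buffer of capacity $L+10$. Let the $k$ applications share the capacity $R=2$. The unit $O$ can only delay $J$, so the bound for incorrect strings still holds.

If $O$ has share 1, it never blocks $J$. To see this, note that $E$ starts at most $t/C+2$ firings in an interval of length $t$. The number started by $E$ exceeds the number ended by $J$ by an amount between 0 and $L+4$. Thus at most $t/C+L+6$ items reach $O$ in the interval. While busy, $O$ serves at rate $1/C$, so its buffer never holds more than $L+7$ items. If one of the strings is correct, Lemma 8 therefore gives $V^s\ge1/(2C)$.

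Run the supposed algorithm, and name the string whose unit $O$ receives the smallest share. That share is at most $2/k$. If this string were correct, the total return would be at most

$$\frac{2}{kC}+k\cdot\frac1{k^2C}=\frac3{kC}\le\frac{6V^s}{k}.$$

By (5), $N\le k^3(hc\log k)^{O(1)}$, and $h$ and $c$ do not depend on $k$. For a sufficiently large polynomial $k$ we have $N^{1/3-\varepsilon}<k/6$, which contradicts the guarantee of the algorithm. So the named string is incorrect.

Now start with the list containing the empty string. Repeatedly extend every string on the list by one bit in both ways, and delete incorrect strings until fewer than $k$ remain. If $\chi$ is satisfiable, the final list contains a satisfying assignment. This decides satisfiability in polynomial time. □

## 7 Concluding remarks

For deadlock-free stream processing networks with indivisible items, backpressure, lossy periodic sources and one output per application, the linear program of Liu et al. estimates the optimal throughput within a factor $N$. Unless P = PSPACE, no polynomial-time method improves the exponent. In particular, no efficiently computable correction for batch sizes and buffer capacities can make the fluid model accurate on all such networks, even on series-parallel networks with one output.

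These are worst-case statements about deterministic systems. The construction uses exact source phases and nonempty initial buffers. It does not cover empty initial buffers, random arrivals, or internal edges that discard items. We also leave open the exact exponent for finding an allocation with several outputs. Theorems 1 and 3 place it between $1/3$ and $1$.

## Appendix A: Proof for Lemma 6

We use IP = PSPACE in the following form. Let $\psi$ be a formula in conjunctive normal form in the bits $r_1,z_1,\dots,r_h,z_h$. A *strategy* chooses each $z_i$ as a function of the *coins* $r_1,\dots,r_i$. For every language $\mathcal L$ in PSPACE and every fixed $\eta>0$, one can compute $\psi$ from an input word in polynomial time so that:

- if the word is in $\mathcal L$, some strategy satisfies $\psi$ for all values of the coins;
- otherwise, every strategy satisfies $\psi$ with probability at most $\eta$ over uniform coins.

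This is the public-coin protocol with perfect completeness of Shamir (1992) and Shen (1992). The verifier's test is put into conjunctive normal form, and its auxiliary variables are the prover's last moves. Dummy variables make the moves alternate. Take $\eta=\delta/2$. By repeating clauses, assume that their number $c$ is a prime, and index them by the residues modulo $c$.

**Scales.** Go through the odd primes other than $c$ in increasing order. Multiply the first ones together until the product reaches $L_0$, and call this product $L$. Put $G=\lceil42hL/\delta\rceil$. Form numbers $a_i,a_i'\ge G$ for $1\le i\le h$, each as a product of $\lceil\log_2G\rceil$ further primes, with no prime used twice. All primes used are at most $(hc\log L_0)^{O(1)}$. Define

$$U_h=c,\qquad P_i=a_iU_i,\qquad U_{i-1}=a_i'P_i,\qquad U=U_0.$$

The coins are read from $v$. Put $\theta_i=P_i(a_i'+1)/2$ and

$$r_i(v)=[(v\bmod U_{i-1})\ge\theta_i],\qquad Z_i=\{0,\theta_i\}+U_{i-1}\mathbb Z.$$

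As $v$ increases, the coins $r_1,\dots,r_i$ change only at points of $Z_i$. Call $v$ *free* if its distance from some $Z_i$ is less than $P_i$.

The answers are read from the offset $u-(h+1)v$. Put $o_i(y)=\lfloor8y/P_i\rfloor\bmod8$. For $b\in\{0,1\}$, say that the pair $(u,v)$ *shows* the literal $z_i=b$ if

$$o_i(u)-o_i((h+1)v)\in\{4b,4b+1\}\pmod 8.$$

We want $u$ to match $v$ exactly when at least one of the following holds:

1. $v$ is free;
2. clause $v\bmod c$ contains a coin literal that is true at $r(v)$;
3. clause $v\bmod c$ contains a literal shown by $(u,v)$.

**Proof of (i).** Let $A_0=\mathbb Z$, and let $Y_0$ be the set of $v$ satisfying condition 1 or 2. For each of the $8h$ pairs $\sigma=(i,o)$ with $0\le o<8$, let $A_\sigma=\{u:o_i(u)=o\}$. Let $Y_\sigma$ be the set of $v$ whose clause contains a literal $z_i=b$ with $o-o_i((h+1)v)\in\{4b,4b+1\}$ modulo 8. These sets give the required matching relation.

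The function $o_i((h+1)v)$ is constant on each of at most $8(h+1)$ intervals of $v\bmod P_i$. Hence every one of these sets is a Boolean combination, of size polynomial in $h$ and $c$, of tests $(y\bmod Q)\ge\theta$ with $Q\mid U$ and $\theta$ an integer. For $v=\lfloor t/L\rfloor$, such a test on $v$ is equivalent to $(t\bmod LQ)\ge L\theta$. The number $LU$ is a product of distinct small primes, so Lemma 2 gives the formulas. The bound on $L$ follows from its definition.

**Proof of (ii).** Take a strategy that always satisfies $\psi$, and let $z_i(v)$ be its answer to $r_1(v),\dots,r_i(v)$. Define

$$\omega_i(v)=z_i(v)\min\{\operatorname{dist}(v,Z_i),\ U_i(a_i+1)/2\},\qquad \pi(v)=1+(h+1)v+\sum_{i=1}^h\omega_i(v).$$

The answer $z_i(v)$ changes only at points of $Z_i$, so $|\omega_i(v+1)-\omega_i(v)|\le1$. Hence $\pi$ is strictly increasing. Clearly $\pi(v)\le(h+1)v+O(1)$.

A free $v$ is matched by everything. If $v$ is not free, then $\omega_j(v)=z_j(v)U_j(a_j+1)/2$ for all $j$. For $j<i$ this is a multiple of $P_i$. Therefore

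$$\pi(v)-(h+1)v\equiv z_i(v)\frac{P_i}2+\Delta\pmod{P_i},\qquad 0\le\Delta\le\frac{U_i}2+1+\sum_{j>i}P_j\le3U_i\le\frac{P_i}8.$$

So $(\pi(v),v)$ shows $z_i=z_i(v)$ for every $i$. The strategy satisfies clause $v\bmod c$, and hence $\pi(v)$ matches $v$.

**Proof of (iii).** If $(u,v)$ shows $z_i=b$, then

$$\frac{8\,(u-(h+1)v)}{P_i}\in(4b-1,\,4b+2)\pmod 8.$$

Consequently, two pairs that show different values of $z_i$ have offsets differing by more than $P_i/8$.

Divide $\{0,\dots,M-1\}$ into consecutive *$i$-blocks* of length $U_i$. Call an $i$-block *steady* if $\pi$ increases by at most $P_i/8$ within it. The function $(h+1)v$ also increases by at most $P_i/8$ there, since $G\ge8(h+1)$. The offset $\pi(v)-(h+1)v$ is a difference of two nondecreasing functions, so it varies by at most $P_i/8$ on a steady block. The pairs $(\pi(v),v)$ in such a block therefore show at most one value of $z_i$.

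The total increase of $\pi$ is at most $2LM$. There are thus at most $16LM/P_i$ unsteady $i$-blocks, and they cover at most a fraction $16L/G$ of the domain.

Let $\hat z_i(v)$ be the value of $z_i$ shown in the $i$-block of $v$, if that block is steady and shows a value. Otherwise let $\hat z_i(v)=0$. This number depends only on $\lfloor v/U_i\rfloor$.

Choose $v$ uniformly from the domain. Its digits in the mixed radix system with place values $U_0,P_1,U_1,\dots,P_h,U_h,1$ are independent and uniform. The coin $r_i(v)$ is a function of the digit at place $P_i$, and its probability of being 1 is within $1/(2G)$ of $1/2$. The answer $\hat z_i(v)$ does not depend on the digits at places $P_j$ with $j>i$.

Generate the digit at place $P_i$ by first drawing $r_i$ and then using independent auxiliary randomness. Once this auxiliary randomness and all other digits are fixed, the $\hat z_i$ form a strategy. The joint law of the coins is within $h/(2G)$ of uniform in total variation. Hence

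$$\Pr[\psi(r(v),\hat z(v))\text{ is true}]\le\eta+\frac h{2G}.$$

The functions $r_i$ and $\hat z_i$ are constant on frames, and every $i$-block is a union of frames. The frames containing a free point form at most a fraction $4h/G$ of all frames.

Consider a frame that has no free point, lies in a steady $i$-block for every $i$, and on which $\psi(r,\hat z)$ is false. Choose $v$ in this frame so that clause $v\bmod c$ is false. Its coin literals are false. Any literal shown by $(\pi(v),v)$ agrees with $\hat z$, so it does not belong to this clause. Thus $\pi(v)$ does not match $v$, and the frame is not fully matched.

The fraction of fully matched frames is therefore at most

$$\eta+\frac hG\Big(\frac12+4+16L\Big)\le\frac\delta2+\frac{21hL}{G}\le\delta.\qquad\square$$
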